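\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{On the uniqueness of models in random\\ social abstract argumentation frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leite and Martins conjectured that the simple product semantics always has a unique model, and Amgoud et al.\ refuted this with four arguments. We show that the conjecture holds for random frameworks, in the following sense. Let each of the $n^2$ possible attacks be present independently with probability $p$, and let the social supports be bounded away from $1$, with average bounded away from $0$. Then the model is unique with probability tending to $1$ in two settings: for fixed votes, when $np$ exceeds a suitable power of $\log n$; and for \emph{every} $p=p(n)$, when the supports are independent random variables with regular densities. For fixed votes and constant $np$ we prove the weaker statement that all models are asymptotically equal in mean square. In contrast, dense random frameworks with reciprocal attacks and high supports have $n^{\Omega(\log n)}$ models.
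\end{abstract}

\section{Introduction}

A debate platform has to turn attacks and votes into one score per argument. Social abstract argumentation \cite{LM11} does so through a system of equations, which has been solved numerically for debates with thousands of arguments \cite{CCL14}. The scores are well defined only if the system has a single solution.

Formally, a \emph{social abstract argumentation framework} consists of arguments $1,\dots,n$, an attack relation, and numbers $v_i^+,v_i^-$ of votes for and against each argument. We put $A_{ij}=1$ if $j$ attacks $i$, and $A_{ij}=0$ otherwise. Under the \emph{simple product semantics}, the \emph{social support} of $i$ is $\tau_i=v_i^+/(v_i^++v_i^-+\epsilon)$, where $\epsilon>0$, and a \emph{model} is a vector $x\in[0,1]^n$ such that
\begin{equation}\label{eq:model}
x_i=\tau_i\,\Pi_i(x)\quad\text{for all } i,\qquad\text{where }\ \Pi_i(x)=\prod_{j}(1-A_{ij}x_j).
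\end{equation}
The votes matter only through $\tau$, which we allow to be a real vector. A model exists by Brouwer's theorem.

Leite and Martins proved uniqueness when $\tau_i\sum_jA_{ij}<1$ for all $i$, and conjectured it for all frameworks \cite[Theorem 13, Conjecture 14]{LM11}. Amgoud et al.\ \cite{ABC17} confirmed the conjecture up to three arguments and found three models on a cycle of four arguments with reciprocal attacks. They also observed that dividing the supports by $n$ restores uniqueness, at the price of Ordinal Independence. Later guarantees for related semantics with sum or product aggregation \cite{MN18,Pot18,AGL26} rest on contraction, and again restrict the number of attackers. These results do not say whether multiple models are the rule or the exception in a large debate with unscaled supports.

To address this question, let the $n^2$ entries of $A$ be independent and equal to $1$ with probability $p=p(n)$, and write $d=np$. Fix $\theta\in(0,1)$ and $c>0$. We consider supports that are at most $\theta$, as happens when each argument receives a bounded number of votes, and at least $c$ on average. The supports do not depend on $A$. We prove that the following hold \emph{with high probability} (w.h.p.), that is, with probability tending to $1$ as $n\to\infty$.
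\begin{itemize}
\item For fixed supports, the model is unique once $d$ exceeds a suitable power of $\log n$ (Section~\ref{sec:dense}).
\item For independent random supports with regular densities, the model is unique \emph{whatever the sequence $p(n)$} (Section~\ref{sec:all}). This is the main result. It covers uniform supports, and also any profile of positive supports after an arbitrarily small random perturbation.
\item For fixed supports and constant $d$, any two models differ by $o(1)$ in mean square (Section~\ref{sec:fixed}).
\item If attacks are made reciprocal, $p\in(0,1)$ is constant and the supports are high enough, there are $n^{\Omega(\log n)}$ models (Section~\ref{sec:sym}).
\end{itemize}
Section~\ref{sec:discussion} discusses the consequences and the limits of these results.

One might have expected a threshold in $d$. Dense Gaussian systems pass from one equilibrium to exponentially many, on average, as the interactions grow \cite{WT13,FK16}. On sparse random digraphs, the convergence results of \cite{FLO20} for real-valued recursions assume contraction, and \cite{MTBD26} studies Boolean fixed points. We know of no earlier uniqueness theorem for \eqref{eq:model} on random graphs. Our proofs use the Kac--Rice formula, as \cite{WT13,FK16} do, and the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22}, which Coste \cite{Cos21} carried over to sparse matrices with independent entries. The absence of a threshold comes from two facts specific to the product semantics: a bound on the rows of the Jacobian at every model (Lemma~\ref{lem:rows}), and a triangular structure in its conditional mean (Lemma~\ref{lem:mean}).

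Throughout, $y(\xi)=-\log(1-\xi)$, applied coordinatewise to vectors, so that $\Pi_i(x)=e^{-(Ay(x))_i}$. On $[0,\theta]$ we have $\xi\le y(\xi)\le\xi/(1-\theta)$. We write $J$ for the all-ones matrix, $\one_S$ for the indicator vector of $S$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The notation $\tO$ hides a constant times a fixed power of $\log n$, and $n$ is always large.

\section{Uniqueness holds for fixed votes from polylogarithmic degree onwards}
\label{sec:dense}

\begin{theorem}\label{thm:dense}
For every $\theta<1$ there is $C_0$ such that the following holds for every $c>0$. If $d\ge(\log n)^{C_0}$, and $\tau\in[0,\theta]^n$ is deterministic with $\sum_i\tau_i\ge cn$, then w.h.p.\ the framework has exactly one model.
\end{theorem}

Put $W=A-pJ$, $\delta=1-\theta$, $\beta=\delta/4$ and $\eta=d^{-\delta/20}$. In this section the powers hidden by $\tO$ are absolute constants. We choose $C_0$ so large that they are dominated by each of the finitely many positive powers of $d$ used below. A \emph{grid vector} is a vector $z\in[0,\theta]^n$ whose coordinates are multiples of $\eta^2$. We write $\alpha(z)=-\sum_j\log(1-pz_j)$, so that $\E\,\Pi_i(z)=e^{-\alpha(z)}$.

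\begin{lemma}\label{lem:pseudo}
Each of the following holds w.h.p.
\begin{enumerate}
\item[(i)] $\|W\|=\tO(\sqrt d)$.
\item[(ii)] For all $a,b\in\mathbb R^n$, with $Q=\|a\|_1\|b\|_\infty+\|a\|_\infty\|b\|_1$, we have
\[|a^TWb|=\tO\big(\sqrt{p\|a\|_1\|b\|_1Q}+Q\big).\]
\item[(iii)] Suppose that for each nonempty set $S$ of arguments we prescribe at most $n^{4|S|}$ vectors, each a function of the rows of $A$ outside $S$. Then for all $S$ and all its vectors $b$,
\[|\one_S^TWb|=\tO\big(|S|(\sqrt p\,\|b\|_2+\|b\|_\infty)\big).\]
\item[(iv)] Every grid vector $z$ with $\Pi_i(z)\ge\eta$ whenever $z_i\ne0$ satisfies $\alpha(z)\le(1-\beta)\log d$.
\item[(v)] Every grid vector $z$ with $\alpha(z)\le(1-\beta)\log d$ and at most $\eta^{-2}/p$ nonzero coordinates satisfies $\sum_i\tau_i\Pi_i(z)\ge\frac c2ne^{-\alpha(z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix Bernstein inequality \cite[Theorem 1.6]{Tro12} gives $\Prob(\|W\|\ge t)\le2n\exp(-t^2/(2d+2t/3))$.

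(ii) This is a discrepancy bound in the style of \cite{FKS89}. For $a=\one_S$ and $b=\one_T$, use Bernstein's inequality with failure probability $n^{-2(|S|+|T|)}$ and a union bound. For $a,b\ge0$, write each vector as the integral of the indicators of its level sets $S$, $T$. Then $|S||T|$ integrates to $\|a\|_1\|b\|_1$ and $|S|+|T|$ to $Q$, and Cauchy--Schwarz gives the bound. In general, split $a$ and $b$ into positive and negative parts.

(iii) Condition on the rows outside $S$, use Bernstein's inequality with failure probability $n^{-6|S|}$, and take a union bound.

(iv) We have $1-pz_j(2-z_j)\le1-(1+\delta)pz_j\le(1-pz_j)^{1+\delta}$, so $\E\,\Pi_i(z)^2\le e^{-(1+\delta)\alpha(z)}$. If $\alpha(z)>(1-\beta)\log d$, it follows that $\Prob(\Pi_i(z)\ge\eta)\le\eta^{-2}d^{-1-\delta/2}$. Such a $z$ has $k\ge1/p$ nonzero coordinates, since $\alpha(z)\le pk/\delta$. For each such $k$ there are at most $\binom nk\eta^{-2k}\le(ed\eta^{-2})^k$ grid vectors. The rows are independent, so (iv) fails with probability at most $\sum_{k\ge1}(e\eta^{-4}d^{-\delta/2})^k=o(1)$.

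(v) By Chernoff's bound a given $z$ fails with probability at most $\exp(-cd^\beta/(8p))$. There are $\exp(\tO(d^{\delta/10}/p))$ choices of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Assume (i)--(v), with (iii) applied to the two families described in Steps 3 and 4. Let $x$ be any model. We show that $x_i\le d^{-3/4}$ for all $i$, and that only one model has this property.

\emph{Step 1: the total value is $\tO(1/p)$.} Since $x_i\le e^{-(Ax)_i}$,
\[x^TAx\le\sum_ix_i\log(1/x_i)\le\|x\|_1\log n+1.\]
Put $m=p\|x\|_1$. As $x^TAx=m^2/p+x^TWx$, (ii) gives $m^2=\tO(m^{3/2}+m+1)$. Hence $m=\tO(1)$.

\emph{Step 2: weak arguments exert a large attack.} Let $H=\{i:x_i>\eta\}$. Let $z$ be the grid vector obtained by rounding $x$ down on $H$ and setting it to $0$ elsewhere. Then (iv) applies to $z$, and so does (v), because $|H|\le m/(p\eta)$. Put $u=y(x)-y(z)$, $\lambda=p\|u\|_1$ and $f=Wu$. We have $0\le u_i\le2\eta$, $\lambda=\tO(1)$, and
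\begin{equation}\label{eq:split}
x_i=\tau_i\Pi_i(z)\,e^{-\lambda-f_i}.
\end{equation}
For $\eta^{1/3}\le t\le1$, let $S_t=\{i:|f_i|>t\}$ and $k=|S_t|$. Apply (ii) with $b=u$ and with $a$ equal to the sign of $f$ on $S_t$ and to $0$ elsewhere. This gives $tk=\tO(k\sqrt\eta+\sqrt{k/p}+1/p)$, so
\[|S_t|=\tO\big(1/(pt^2)\big).\]
Summing \eqref{eq:split} outside $S_1$ gives $\|x\|_1\ge e^{-\lambda-1}(\frac c2ne^{-\alpha(z)}-|S_1|)$. Since $ne^{-\alpha(z)}\ge d^\beta/p$, the term $|S_1|$ is negligible, and
\begin{equation}\label{eq:lambda}
e^{-\lambda}=\tO\big(e^{\alpha(z)}/d\big)=\tO(d^{-\beta}).
\end{equation}
In particular $e^{1-\lambda}\le\eta$. By \eqref{eq:split}, $f_i<-1$ for all $i\in H$. Thus $H\subseteq S_1$ and $|H|\le|\one_H^TWu|$.

\emph{Step 3: there are few strong arguments.} Suppose $H\ne\emptyset$. Round $\lambda$ up to a multiple $\lambda'\le n$ of $1/n$. Put $b_i=\tau_i\Pi_i(z)e^{-\lambda'}$ for $i\notin H$, and $b_i=0$ on $H$. As $z$ and $\lambda'$ range over their possible values for a given $H$, these vectors form a family as in (iii).

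Let $t=\eta^{1/3}$. Outside $S_t$, both $u_i$ and $b_i$ equal $x_i(1+O(t))$. On $S_t$, both lie in $[0,2\eta]$. Hence $\|u-b\|_1=\tO(t/p)$. As $|H|=\tO(1/p)$, (ii) gives $|\one_H^TW(u-b)|=\tO(t/p)$. Moreover $\|b\|_\infty\le\eta$ and $p\|b\|_1=\tO(1)$, so (iii) gives $|\one_H^TWb|=o(|H|)$. Therefore $|H|=\tO(t/p)$.

Whether or not $H$ is empty, we obtain $\alpha(z)=o(1)$. Now \eqref{eq:lambda} yields $\lambda\ge0.9\log d$.

\emph{Step 4: all values are small.} For a set $S$, call $\xi\in[0,\theta]^n$ an \emph{$S$-solution} if $\xi_i=\tau_i\Pi_i(\xi)\le d^{-3/4}$ for all $i\notin S$. This notion involves only the rows outside $S$. Let $\xi,\xi'$ be two $S$-solutions, and split $v=y(\xi)-y(\xi')$ into its parts $v_S$ and $v_{S^c}$. For $i\notin S$, the mean value theorem for $h\mapsto y(\tau_ie^{-h})$ gives $v_i=-\varrho_i(Av)_i$ with $0\le\varrho_i\le2d^{-3/4}$. Since $J$ is positive semidefinite,
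\[\tfrac12d^{3/4}\|v_{S^c}\|_2^2\le-v_{S^c}^TAv\le\|W\|\,\|v_{S^c}\|_2^2+n\|v_{S^c}\|_2\|v_S\|_2.\]
By (i), it follows that
\begin{equation}\label{eq:stable}
\|v_{S^c}\|_2\le n\|v_S\|_2.
\end{equation}
For each nonempty $S$, cover $[0,y(\theta)]^S$ by at most $n^{4|S|}$ cubes of side $n^{-3}$. For each cube, looking only at the rows outside $S$, choose an $S$-solution $\xi$ with $y(\xi)_S$ in the cube, if there is one. The vectors $b=y(\xi)_{S^c}$, extended by $0$, form our second family.

Now take $S=\{i:x_i>d^{-3/4}\}$, and suppose $S\neq\emptyset$. By \eqref{eq:split} and Step 3, $H\subseteq S\subseteq S_1$. Hence
\[p\sum_{j\notin S}y(x_j)\ge\lambda-2p\eta|S_1|\ge0.9\log d-o(1).\]
The model $x$ is an $S$-solution. By \eqref{eq:stable}, the vector $b$ chosen for its cube is within $1/n$ of $y(x)_{S^c}$ in $\ell_1$ norm. As $\|b\|_\infty\le2d^{-3/4}$ and $p\|b\|_1=\tO(1)$, (iii) gives
\[\frac1{|S|}\sum_{i\in S}(Ay(x))_i\ge p\|b\|_1-o(1)\ge0.9\log d-o(1).\]
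But $(Ay(x))_i\le\log(1/x_i)<\frac34\log d$ on $S$, a contradiction. So every model is an $\emptyset$-solution, and \eqref{eq:stable} with $S=\emptyset$ shows that any two are equal.
\end{proof}

\section{Uniqueness holds at every density for regular random supports}
\label{sec:all}

When $d$ is bounded the values are no longer small, and a different argument is needed. Fix $L>0$. A random support $\tau_i$ is \emph{regular} if $\log\tau_i$ has a density $\rho_i$ that vanishes on $(\log\theta,\infty)$ and satisfies
\begin{equation}\label{eq:regular}
\rho_i(t+h)\le e^{Lh}\rho_i(t)\qquad(t\in\mathbb R,\ h\ge0).
\end{equation}

\begin{example}[Regular supports]
Let $w_i\in(0,\theta]$ be arbitrary and let $u_i$ be uniform on $(0,1)$. Then $\tau_i=w_iu_i^{1/L}$ is regular. For $L=1$ it is uniform on $(0,w_i)$. For large $L$ it is a perturbation of $w_i$, with mean relative size $1/(L+1)$.
\end{example}

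\begin{theorem}\label{thm:main}
Fix $\theta<1$ and $c,L>0$. Let the supports be regular, independent of each other and of the attacks, with $\sum_i\E\tau_i\ge cn$. Then for every sequence $p=p(n)\in[0,1]$, w.h.p.\ the framework has exactly one model.
\end{theorem}

If $d\ge(\log n)^{C_0}$, we condition on $\tau$, whose sum is w.h.p.\ at least $cn/2$, and apply Theorem~\ref{thm:dense}. The case $p=0$ is trivial. Passing to subsequences, we assume for the rest of this section that $0<d\le(\log n)^{C_0}$, and that either $d$ is bounded or $d\to\infty$. The powers hidden by $\tO$ may now depend on $C_0$, so $p=\tO(1/n)$.

If there are several models, one of them has a negative Jacobian determinant. We will show that the expected number of such models tends to $0$.

For $s\in\Omega=(-\infty,\log\theta]^n$ write
\[x_j=e^{s_j},\qquad y_j=y(x_j),\qquad r_j=\frac{x_j}{1-x_j},\qquad B_{ij}=\sqrt{r_ir_j}\,A_{ij}.\]
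The numbers $x_j,y_j,r_j$ are within constant factors of each other. Let $Y$ be distributed as $(Ay)_1$ for this fixed $s$, and let $g_i(t)=\E\rho_i(t+Y)$. Thus $g_i$ is a probability density which depends on $s$ and satisfies \eqref{eq:regular}. Define a measure on $\Omega$ by
\[\nu(ds)=\prod_ig_i(s_i)\,ds.\]
We only consider points $s$ where this density is positive. Let $\Prob_s$ be the law of $A$ reweighted by $\prod_i\rho_i(s_i+(Ay)_i)/g_i(s_i)$. It is a probability measure under which \emph{the rows of $A$ are still independent}. We write $a^-=\max(-a,0)$.

\begin{lemma}\label{lem:kr}
We have $\int\E_s\det(I+B)\,d\nu=1$. The probability of having several models is at most $\int\E_s[\det(I+B)^-]\,d\nu$.
\end{lemma}

\begin{proof}
Models correspond to solutions of $\Phi(s)=\log\tau$, where $\Phi(s)=s+Ay$ on $(-\infty,0)^n$. The Jacobian $I+A\operatorname{diag}(r)$ is conjugate to $I+B$. By Sard's theorem, almost surely all solutions are nondegenerate, and B\'ezout's theorem then bounds their number in terms of $n$. For $t\in[0,1]$, the solutions of $s+tAy=\log\tau$ stay in the compact box $\prod_i[\log\tau_i-ny(\theta),\log\tau_i]\subseteq\Omega$. By homotopy invariance of the degree, the signs of $\det(I+B)$ at the models sum to $1$. So if there are several models, some sign is negative. Finally, for any bounded measurable $\varphi$, the area formula for $\Phi$, averaged over $A$, gives the Kac--Rice identity
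\[\E\sum_{s:\,\Phi(s)=\log\tau}\varphi(A,s)=\int\E_s\big[\varphi(A,s)\,|\det(I+B)|\big]\,d\nu.\]
Take for $\varphi$ the sign of the determinant, and then the indicator that it is negative.
\end{proof}

Let $K=e^{Ly(\theta)}$. For $0\le h\le y(\theta)$ and $g_i(t)>0$, put $\kappa_i(t,h)=g_i(t+h)/g_i(t)\in[0,K]$.

\begin{lemma}\label{lem:rows}
For all $s$, $i$, $j$ and every set $T$ of arguments,
\[\Prob_s(A_{ij}=1)=p\,\kappa_i(s_i,y_j)+O(p^2),\qquad\Prob_s(A_{il}=1\text{ for all }l\in T)\le(2Kp)^{|T|}.\]
Moreover $\sum_jB_{ij}^2\le\theta$ holds $\Prob_s$-almost surely.
\end{lemma}

\begin{proof}
Define $g_i^j$ as $g_i$, with the term $j$ omitted from $Y$. Then
\[g_i(t)=(1-p)g_i^j(t)+pg_i^j(t+y_j)=(1+O(p))g_i^j(t),\]
and $\Prob_s(A_{ij}=1)=pg_i^j(s_i+y_j)/g_i(s_i)$. This proves the first claim. Changing one entry of $A$ from $0$ to $1$ multiplies $\Prob_s(A)$ by at most $Kp/(1-p)$, which proves the second. Finally, $s_i+(Ay)_i\le\log\theta$ almost surely, so
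\[1+\sum_jA_{ij}r_j\le\prod_j(1+A_{ij}r_j)=e^{(Ay)_i}\le\theta/x_i.\]
Hence $\sum_jB_{ij}^2\le r_i(\theta/x_i-1)=(\theta-x_i)/(1-x_i)\le\theta$.
\end{proof}

Put $M=\E_sB$, $V_{ij}=\E_sB_{ij}^2$ and $U=V+n^{-5/4}J$. Then $M_{ij}=O(p\sqrt{r_ir_j})$ and $V_{ij}=O(pr_ir_j)$, and the row sums of $V$ are at most $\theta$. Bounding one factor $U$ by its largest entry gives
\begin{equation}\label{eq:trU}
\tr U^k\le C(d+1)(\theta+n^{-1/4})^{k}\qquad(k\ge1).
\end{equation}
Fix $R>1$ with $R^2\theta<1$. The next lemma controls the determinant in spite of the dependence within each row.

\begin{lemma}\label{lem:second}
Let $P$ be a deterministic complex matrix with entries $\tO(1/n)$ and $\|(I+P)^{-1}\|=O(1)$. Let $N=(B-M)(I+P)^{-1}$. Then for all $s$ and all complex $z$ with $|z|\le R$,
\[\E_s|\det(I+zN)|^2\le\exp\Big(\sum_{k\ge1}|z|^{2k}\,\frac{\tr U^k}{k}\Big)\le e^{O(d+1)}.\]
\end{lemma}

\begin{proof}
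Write $(I+P)^{-1}=I+Z$. Since $Z=-P+P(I+P)^{-1}P$, its entries are $\tO(1/n)$. By Lemma~\ref{lem:rows}, the covariance of $B_{ij}$ and $B_{ik}$ is $V_{ij}\one_{j=k}+O(p^2)$. Multiplying by $I+Z$, we obtain
\[\E_s\big[N_{ij}\overline{N_{ik}}\big]=V_{ij}\one_{j=k}+F_i(j,k),\qquad F_i(j,k)=\tO(n^{-2}).\]
Expand $\det(I+zN)=\sum_Sz^{|S|}\det N_S$ in principal minors. These are orthogonal, because the rows of $N$ are independent and centred. With $\pi,\pi'$ ranging over the permutations of $S$,
\[\E_s|\det N_S|^2=\sum_{\pi,\pi'}\sgn(\pi\pi')\prod_{i\in S}\big(V_{i,\pi i}\one_{\pi i=\pi'i}+F_i(\pi i,\pi'i)\big).\]
Expand the product, and let $T$ be the set of indices that contribute a factor $F_i$. For fixed $\pi$ and $T$, the sum over $\pi'$ equals
\[\det\big(F_i(\pi i,\pi k)\big)_{i,k\in T}\ \prod_{i\in S\setminus T}V_{i,\pi i}.\]
By Hadamard's inequality this determinant has modulus at most $(\sqrt n\,\tO(n^{-2}))^{|T|}\le n^{-5|T|/4}$. Thus $\E_s|\det N_S|^2$ is at most the permanent $\per U_S$. Now $\sum_S|z|^{2|S|}\per U_S$ is the total weight of all collections of disjoint cycles, where an arc $(i,j)$ has weight $|z|^2U_{ij}$. This is at most the exponential of the total weight of all cycles, which gives the first inequality. The second follows from \eqref{eq:trU}.
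\end{proof}

\begin{lemma}\label{lem:crude}
Uniformly in $s$, we have $\E_s|\det(I+B)|\le e^{\tO(1)}$.
\end{lemma}

\begin{proof}
Let $M_1$ be the part of the singular value decomposition of $M$ with singular values above $1/4$. Its rank is $q\le16\|M\|_F^2=\tO(1)$. Its pseudoinverse satisfies $\|M_1^+\|\le4$ and $M_1=MM_1^+M$, so the entries of $M_1$ are $\tO(1/n)$. Put $P_w=M-M_1+wM_1$. Then $f(w)=\det(I+P_w+B-M)$ is a polynomial of degree at most $q$, with $f(1)=\det(I+B)$.

On the circle $|w|=w_0:=1/(4+4\|M\|_F)$ we have $\|P_w\|\le1/2$. There $f(w)=\det(I+N)\det(I+P_w)$, with $N$ as in Lemma~\ref{lem:second}. Each row of $I+P_w$ has norm at most $1+\tO(1/n)$, so that lemma and Hadamard's inequality give $\E_s|f(w)|\le e^{\tO(1)}$. By Cauchy's formula for the coefficients, $\E_s|f(1)|\le(q+1)w_0^{-q}e^{\tO(1)}=e^{\tO(1)}$.
\end{proof}

We may therefore discard any set of very small $\nu$-measure. Call $s$ \emph{typical} if
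\begin{equation}\label{eq:typical}
\Big|\sum_i\psi_i(s_i)-\sum_i\int\psi_ig_i\Big|\le n^{4/5}
\end{equation}
for each of the families
\[\psi_i(t)=e^{kt}\kappa_i(t,h)\qquad\text{and}\qquad\psi_i(t)=e^t\,|\kappa_i(t,h)-\kappa_i(t,h')|,\]
where $k\in\{1,\dots,n\}$ and $h,h'\in[0,y(\theta)]$.

\begin{lemma}\label{lem:typical}
The points that are not typical have $\nu$-measure at most $e^{-\sqrt n}$.
\end{lemma}

\begin{proof}
If the $g_i$ did not depend on $s$, this would follow from Hoeffding's inequality. We remove the dependence by the standard device of bracketing. Let $\eta=n^{-1/2}$ and $q_m=\Prob(m\eta\le Y<(m+1)\eta)$ for $m\ge0$. Since $\E e^Y=\prod_j(1+pr_j)\le e^{Cd}$, we have $q_m\le e^{Cd-m\eta}$. The \emph{class} of $s$ is the list of the $q_m$ with $m\eta\le Cd+2\log n$, rounded down to multiples of $n^{-2}$. There are $\exp(\tO(\sqrt n))$ classes. Each determines bounds $0\le q_m^-\le q_m\le q_m^+$ for all $m$, with $\sum_m(q_m^+-q_m^-)\le\eta$. Put
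\[g_i^+(t)=e^{2L\eta}\sum_mq_m^+\rho_i(t+m\eta),\qquad g_i^-(t)=e^{-2L\eta}\sum_mq_m^-\rho_i(t+(m+2)\eta).\]
Both have integral $1+O(\eta)$. By \eqref{eq:regular}, $g_i^-(t)\le g_i(t+h_0)\le g_i^+(t)$ for $0\le h_0\le\eta$. So on a given class, $\nu$ is at most $e^{O(\sqrt n)}$ times the product probability measure with densities $\hat g_i=g_i^+/\int g_i^+$.

Round $h$ down to a multiple $\bar h$ of $\eta$, and put $\bar\kappa_i(t)=g_i^+(t+\bar h)/g_i^+(t)\in[0,K]$. Where $g_i(t)>0$,
\[|\kappa_i(t,h)-\bar\kappa_i(t)|\le\min\Big\{K,\ \frac{(g_i^+-g_i^-)(t+\bar h)+K(g_i^+-g_i^-)(t)}{g_i^+(t)}\Big\},\]
and the right side has integral $O(\eta)$ against $\hat g_i$. Treat $h'$ in the same way. For either family we obtain functions $\bar\psi_i,\omega_i$ with values in $[0,2K]$, depending only on the class and on $k,\bar h,\bar h'$, such that $|\psi_i-\bar\psi_i|\le\omega_i$ and $\int\omega_i\hat g_i=O(\eta)$. In particular $\int\psi_ig_i=\int\bar\psi_i\hat g_i+O(\eta)$.

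If \eqref{eq:typical} fails, then $\sum_i\bar\psi_i(s_i)$ or $\sum_i\omega_i(s_i)$ differs by at least $n^{4/5}/3$ from its mean under the product measure. By Hoeffding's inequality this has probability $\exp(-\Omega(n^{3/5}))$. Summing over the classes and over $k,\bar h,\bar h'$ proves the lemma.
\end{proof}

Let us record what typicality implies. Put $\mu_k=p\sum_ix_i^k$ and $D_k=p\sum_i\E\tau_i^k$. We have
\[\int e^{kt}g_i(t+h)\,dt=e^{-kh}\,\E\tau_i^k\;\E e^{-kY}.\]
For $h'=h+a$ with $a\ge0$, \eqref{eq:regular} gives
\[|g_i(t+h')-g_i(t+h)|\le(2e^{La}-1)g_i(t+h)-g_i(t+h'),\]
whose integral against $e^t$ is $O(a)\int e^tg_i$. Multiply \eqref{eq:typical} by $p$ and compare with the case $h=0$, where $\kappa_i=1$. For typical $s$ we get, uniformly in $h$ and $h'$,
\begin{align}
p\sum_ix_i^k\,\kappa_i(s_i,h)&=e^{-kh}\mu_k+O(n^{-1/6}),\label{eq:T1}\\
p\sum_ix_i\,|\kappa_i(s_i,h)-\kappa_i(s_i,h')|&=O\big(|h-h'|\mu_1+n^{-1/6}\big).\label{eq:T2}
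\end{align}
Since $\E e^{-Y}=\prod_j(1-px_j)$ and $\E e^{-2Y}=\prod_j(1-2px_j+px_j^2)$, the case $h=0$ also gives
\begin{equation}\label{eq:T3}
\mu_1=D_1e^{-\mu_1}+O(n^{-1/6}),\qquad\mu_2=D_2e^{-2\mu_1+\mu_2}+O(n^{-1/6}).
\end{equation}
Let $\gamma=\mu_1-\mu_2\ge(1-\theta)\mu_1$. From $D_2\le\theta D_1$ and $(1+\gamma)e^{-\gamma}\le1$ we deduce
\begin{equation}\label{eq:mu2}
\mu_2\le\theta(\mu_2+\gamma)e^{-\gamma}+O(n^{-1/6})\le\theta\max(1,\mu_2)+o(1).
\end{equation}
Thus $\mu_2\le\theta+o(1)$, however large $d$ is. If $d\to\infty$, then $D_1\ge cd$ forces $\mu_1\to\infty$, and the first inequality in \eqref{eq:mu2} gives $\mu_1\mu_2\to0$.

\begin{lemma}\label{lem:mean}
Uniformly over typical $s$ and $t\in[0,1]$, the matrix $I+tM$ is invertible with $\|(I+tM)^{-1}\|=O(1)$. In particular $\det(I+M)>0$.
\end{lemma}

\begin{proof}
\emph{Case $d\to\infty$.} By Lemma~\ref{lem:rows} and \eqref{eq:T2} with $h'=0$,
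\[\sum_{i,j}\big(M_{ij}-p\sqrt{r_ir_j}\big)^2\le Cp\sum_jx_j\cdot p\sum_ix_i\big(|\kappa_i(s_i,y_j)-1|+p\big)=O\big(\mu_1\mu_2+\mu_1n^{-1/6}\big).\]
This tends to $0$, so $M$ is within $o(1)$ of a positive semidefinite matrix.

\emph{Case $d$ bounded.} Suppose that along a subsequence there are typical points $s$, numbers $t\in[0,1]$ and real unit vectors $v$ with $\|(I+tM)v\|_2\to0$. Let $\lambda_n$ be the signed measure on $[0,\theta]$ that puts mass $\sqrt{pr_j}\,v_j$ at $x_j$, for each $j$. Its total variation is $O(1)$ by Cauchy--Schwarz. By Lemma~\ref{lem:rows},
\[(Mv)_i=\sqrt{pr_i}\,\big(G_i+O(p)\big),\qquad G_i=\int\kappa_i(s_i,y(\xi))\,d\lambda_n(\xi)=O(1).\]
Pass to a subsequence along which $t$ and all $\mu_k$ converge and $\lambda_n$ converges weakly to some $\lambda$. Fix $k\ge1$. Take the scalar product of $(I+tM)v$ with the vector of coordinates $\sqrt{pr_i}\,x_i^{k-1}(1-x_i)$, whose norm is $O(1)$. By \eqref{eq:T1}, in the limit,
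\[\int\big(\xi^{k-1}+t\mu_k(1-\xi)^{k-1}\big)(1-\xi)\,d\lambda(\xi)=0.\]
The polynomial in the first bracket has leading coefficient $1+(-1)^{k-1}t\mu_k$. This is positive for $k=1$, and also for $k\ge2$ because $\mu_k\le\mu_2\le\theta$ in the limit. These polynomials therefore span all polynomials, and $\lambda=0$.

Let $(\chi_l)$ be a finite continuous partition of unity on $[0,\theta]$, with $\chi_l$ supported within distance $a$ of a point $\xi_l\in[0,\theta]$. Then
\[|G_i|\le K\sum_l\Big|\int\chi_l\,d\lambda_n\Big|+\sum_l\int\chi_l(\xi)\,\big|\kappa_i(s_i,y(\xi))-\kappa_i(s_i,y(\xi_l))\big|\,d|\lambda_n|(\xi).\]
By \eqref{eq:T2}, $p\sum_ix_i|G_i|\le o(1)+O(a)$. Since $a>0$ is arbitrary, $\|Mv\|_2\to0$. This contradicts $\|v\|_2=1$.
\end{proof}

\begin{lemma}\label{lem:positive}
Uniformly over typical $s$, we have $\E_s[\det(I+B)^-]=o(1)\det(I+M)$.
\end{lemma}

\begin{proof}
Take any sequence of typical points. Let $N=(B-M)(I+M)^{-1}$ and $\Delta_n(z)=\det(I+zN)$. Then $\det(I+B)=\Delta_n(1)\det(I+M)$, so we must show that $\E_s[\Delta_n(1)^-]\to0$. Lemma~\ref{lem:second} applies with $P=M$. Also $\E_s\Delta_n(1)=1$, since the rows of $N$ are independent and centred.

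\emph{Case $d\to\infty$.} Both $\tr U$ and $\|U\|_F$ are $O(\mu_2+n^{-1/4})=o(1)$, and $\tr U^k\le\|U\|_F^k$ for $k\ge2$. So $\E_s\Delta_n(1)^2\le1+o(1)$, and $\Delta_n(1)\to1$ in $L^2$.

\emph{Case $d$ bounded.} Here short cycles of attacks can make $\Delta_n(1)$ fluctuate, and we follow the scheme of \cite{BCG22,Cos21}. We claim that for each fixed $k$,
\begin{equation}\label{eq:traces}
\limsup_n\E_s(\tr N^k)^2\le Ck^2\theta^k,
\end{equation}
with $C$ independent of $k$.

Write $(I+M)^{-1}=I+Z$. As in Lemma~\ref{lem:second}, the entries of $Z$ are $O(1/n)$, and then $Z=-M(I+Z)$ gives $Z_{lj}=O(\sqrt{r_l}/n)$. Almost surely $(Ay)_i\le\log(1/x_i)$, so
\[\sum_lB_{il}\sqrt{r_l}=O\big(\sqrt{x_i}\log(1/x_i)\big)=O(1).\]
Hence $N-B=BZ-M(I+Z)$ has entries $O(1/n)$ almost surely. By Lemma~\ref{lem:rows}, for fixed exponents $a_j\ge1$ and $a\ge2$,
\begin{equation}\label{eq:moments}
\E_s\prod_{j\in T}|N_{ij}|^{a_j}=O(n^{-|T|}),\qquad\E_s|N_{ij}|^a\le\theta^{a/2-1}V_{ij}+O(n^{-2})\le\theta^{a/2-1}U_{ij}.
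\end{equation}

Expand $\E_s(\tr N^k)^2$ over pairs of closed walks of length $k$. Every vertex of such a pair has an outgoing arc. By independence of the rows and the first bound in \eqref{eq:moments}, the pairs with more distinct arcs than vertices contribute $O(1/n)$ in total. In the other pairs each vertex has exactly one outgoing arc. So each walk winds around a simple cycle, and the two cycles are equal or disjoint.

For a cycle whose arcs are each used $a$ times, the expectation is $0$ if $a=1$. If $a\ge2$, the sum of the absolute expectations over all rooted cycles of length $l$ is at most $\theta^{l(a/2-1)}\tr U^l\le C\theta^{la/2}+o(1)$, by \eqref{eq:trU}. For disjoint cycles we have $la=k$ for each, and at most $k^2$ choices of the two lengths. For equal cycles we have $la=2k$, and at most $k^2$ choices of the length and the second root. This proves \eqref{eq:traces}.

By Lemma~\ref{lem:second}, $\E_s|\Delta_n(z)|^2=O(1)$ for $|z|\le R$. So $\Delta_n(1)$ is uniformly integrable. By Cauchy's formula and Montel's theorem, the $\Delta_n$ are also tight as holomorphic functions on $|z|<R$. Let $\Delta$ be any subsequential limit in law, and write $\log\Delta(z)=\sum_{k\ge1}c_kz^k$ near $0$. The corresponding coefficient for $\Delta_n$ is $(-1)^{k-1}\tr N^k/k$, and it is a fixed polynomial in the Taylor coefficients of $\Delta_n$. Thus the $c_k$ are real, and $\E c_k^2\le C\theta^k$ by \eqref{eq:traces} and Fatou's lemma. It follows that $\sum_k|c_k|R^k<\infty$ almost surely. Hence $\Delta(z)=\exp\sum_kc_kz^k$ on the whole disc, and $\Delta(1)>0$. Uniform integrability now gives $\E_s[\Delta_n(1)^-]\to0$.
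\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:crude} and~\ref{lem:typical}, the points that are not typical contribute $o(1)$ to both integrals in Lemma~\ref{lem:kr}. Since the rows are independent, $\E_s\det(I+B)=\det(I+M)$. The first integral therefore shows that $\det(I+M)$ has integral $1+o(1)$ over the typical points. By Lemma~\ref{lem:positive}, the second integral is $o(1)$.
\end{proof}

\section{For fixed votes and constant degree, all models nearly agree}
\label{sec:fixed}

The Kac--Rice formula requires supports with a density. Without one, we can still exclude any disagreement on a positive proportion of the arguments.

\begin{proposition}\label{prop:fixed}
Fix $d>0$ and $\theta<1$. Let $p=d/n$, and let $\tau\in[0,\theta]^n$ be deterministic. Then the maximum of $\frac1n\|x-x'\|_2^2$ over all pairs of models tends to $0$ in probability.
\end{proposition}

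\begin{proof}
For models $x^1,x^2$, possibly equal, put $m_a=p\sum_ix_i^a$ and $q=p\sum_ix_i^1x_i^2$, where superscripts on $x$ are now indices. Let $D_k=p\sum_i\tau_i^k$. We claim that w.h.p.\ all pairs satisfy
\begin{equation}\label{eq:pair}
m_1=D_1e^{-m_1}+o(1),\qquad q=D_2e^{-m_1-m_2+q}+o(1).
\end{equation}
The first equation determines $m_1$, and likewise $m_2$, up to $o(1)$. As $q\le m_1$, the computation \eqref{eq:mu2} gives $q\le\theta+o(1)$. Since $qe^{-q}$ is strictly increasing on $[0,1]$, the second equation then determines $q$ up to $o(1)$. Applying this to $(x,x)$, $(x,x')$ and $(x',x')$ gives $p\|x-x'\|_2^2=o(1)$.

We prove the claim by a counting argument, in the spirit of the entropy inequalities of \cite{BS18}. Fix $\eta>0$ and an integer $T\ge1$. Call $i$ \emph{tree-like} if the walks of attacks of length at most $T$ ending at $i$ start at distinct arguments. By Markov's inequality, w.h.p.\ all but $o(n)$ arguments are tree-like and only $o(n^2)$ pairs of arguments share an attacker. Consider such an $A$, for which some pair $x^1,x^2$ violates an equation in \eqref{eq:pair} by more than $\eta$.

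For $a=1,2$, run independent Markov chains $\sigma^a(0),\dots,\sigma^a(T)$ on $\{0,1\}^n$. The coordinates of $\sigma^a(0)$ are independent with means $x_i^a$. Given $\sigma^a(t)$, those of $\sigma^a(t+1)$ are independent with means $\tau_i\Pi_i(\sigma^a(t))$. The probability of a pair $\sigma$ of trajectories is $\Gamma_0(\sigma)K_A(\sigma)$, where $\Gamma_0$ is the probability of the initial states and $K_A$ is the product of the transition probabilities.

Let $k_1$ be the number of $j$ with $\sigma_j^1(0)=1$, and $k_2$ the number with $\sigma_j^1(0)=1$ or $\sigma_j^2(0)=1$. Let $\mathcal B$ be the set of $\sigma$ such that
\[\Big|p\sum_i\sigma_i^1(1)-D_1(1-p)^{k_1}\Big|>\frac\eta2\quad\text{or}\quad\Big|p\sum_i\sigma_i^1(1)\sigma_i^2(1)-D_2(1-p)^{k_2}\Big|>\frac\eta2.\]
By \eqref{eq:model}, $\sigma_i^a(1)$ has mean $x_i^a$. Chebyshev's inequality shows that $\sigma\in\mathcal B$ with probability $1-o(1)$.

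Put $\hat x_i^a=(1+\sum_{t=1}^T\sigma_i^a(t))/(T+2)$. Define $\Gamma(\sigma)$ as $\Gamma_0(\sigma)$ with $\hat x_i^a$ in place of $x_i^a$; it depends neither on $A$ nor on the models. The quantity $\log(\Gamma_0/\Gamma)$ is a sum of $2n$ terms, each at most $\log(T+2)$. If $i$ is tree-like, then $\sigma_i^a(0),\dots,\sigma_i^a(T)$ depend on disjoint sets of random choices, and induction on \eqref{eq:model} shows that each has mean $\xi=x_i^a$. For $\hat\xi=\hat x_i^a$, the binomial law gives $\E(\xi/\hat\xi)^2\le4$ and $\E(\xi-\hat\xi)^2=O(1/T)$. Hence
\[\E\big[\xi\log^+(\xi/\hat\xi)\big]\le\E\big[(\xi/\hat\xi)\,|\xi-\hat\xi|\big]=O(T^{-1/2}),\]
and the same holds for $1-\xi$. So $\E\log^+(\Gamma_0/\Gamma)=O(n/\sqrt T)$. By Markov's inequality, for an absolute constant $C$,
\begin{equation}\label{eq:count}
\sum_{\sigma\in\mathcal B}\Gamma(\sigma)K_A(\sigma)\ge\tfrac12e^{-Cn/\sqrt T}.
\end{equation}

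Now average the left side over all $A$. As the rows are independent, $\E K_A(\sigma)=\prod_iG_i$, where $G_i$ is a probability distribution evaluated at the history of $i$ at times $1,\dots,T$. These distributions depend on $\sigma$ only through the number of arguments having each of the $4^{T+1}$ possible full histories. Freezing those numbers fixes $k_1,k_2$ and turns $\Gamma\prod_iG_i$ into a product probability measure. Under it, the two differences that define $\mathcal B$ have mean $0$. By Hoeffding's inequality, the left side of \eqref{eq:count} has expectation at most $4(n+1)^{4^{T+1}}e^{-\eta^2n/(2d^2)}$. If $T$ is large enough, \eqref{eq:count} therefore has probability $o(1)$.
\end{proof}

\section{Uniqueness fails for dense reciprocal attacks with high supports}
\label{sec:sym}

All attacks in the counterexample of \cite{ABC17} are reciprocal. This feature alone can reverse the typical behaviour.

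\begin{proposition}\label{prop:sym}
Fix $p,\theta_0\in(0,1)$ with $(1-p\theta_0)^2<1-p$. Let $A$ be symmetric, with entries on and above the diagonal independent and equal to $1$ with probability $p$. For supports in $[\theta_0,1]$, w.h.p.\ there are $n^{\Omega(\log n)}$ models with pairwise different rankings.
\end{proposition}

\begin{proof}
Choose $0<w<\theta_0$ with $(1-pw)^2<1-p$, and then $\alpha$ with
\[\frac{1}{-\log(1-pw)}<\alpha<\frac{2}{-\log(1-p)}.\]
Let $k=\lceil\alpha\log n\rceil$, and let $X$ count the conflict-free sets of size $k$. Then $\E X=\binom nk(1-p)^{k(k+1)/2}=n^{\Omega(\log n)}$. Classifying pairs of sets by the size $j$ of their intersection, as in \cite{BE76}, gives
\[\frac{\operatorname{Var}X}{(\E X)^2}\le\sum_{j=1}^k\Big(\frac{k^2}{n}(1-p)^{-(k+1)/2}\Big)^j=o(1).\]
For a conflict-free set $S$ of size $k$ and $i\notin S$, put $b_i=\prod_{j\in S}(1-wA_{ij})$. Call $S$ \emph{good} if $\sum_{i\notin S}b_i\le\min(1-w/\theta_0,\,w/2)$. Given that $S$ is conflict-free, this sum has mean at most $n(1-pw)^k=o(1)$. By the inequalities of Chebyshev and Markov, w.h.p.\ there are at least $\E X/2$ good sets.

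For a good $S$, consider the box where $x_i\in[w,1]$ on $S$ and $x_i\in[0,b_i]$ elsewhere. On this box, $\tau_i\Pi_i(x)\ge\theta_0(1-\sum_{j\notin S}b_j)\ge w$ for $i\in S$, and $\tau_i\Pi_i(x)\le b_i$ for $i\notin S$. By Brouwer's theorem the box contains a model. Its $k$ highest-ranked arguments are exactly those of $S$.
\end{proof}

\begin{example}[One positive vote per argument]
Give every argument the votes $(1,0)$ and take $\epsilon=0.1$, as in \cite{ABC17}, so that $\tau_i=10/11$. For $p=1/2$ all attack relations are equally likely. By Theorem~\ref{thm:dense}, the proportion of attack relations on $n$ arguments that have a unique model tends to $1$. Since $(6/11)^2<1/2$, Proposition~\ref{prop:sym} shows that among the symmetric relations this proportion tends to $0$.
\end{example}

\section{Discussion}
\label{sec:discussion}

In the settings of Theorems~\ref{thm:dense} and~\ref{thm:main}, the normalization considered in \cite{ABC17} is almost never needed. Its side effect is then avoided too. A unique model restricts to the unique model of each connected component, so the ranking of two arguments does not depend on arguments unrelated to them.

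The proof also indicates why density does no harm. By \eqref{eq:T1} and \eqref{eq:T3}, the mean matrix $M$ has an approximate eigenvalue $\mu_1$ with $\mu_1e^{\mu_1}\approx D_1$. This exceeds $1$ when $D_1>e$, which is an obstacle to contraction arguments. Uniqueness, however, depends on the numbers $1+(-1)^{k-1}\mu_k$. The first of them that could vanish is $1-\mu_2$, and \eqref{eq:mu2} keeps it positive at every density.

The supports must not be chosen in view of the attacks. For $p=1/2$, w.h.p.\ some four arguments induce the counterexample of \cite{ABC17}. Giving support $0$ to their outside attackers, and $10/11$ to all other arguments, produces at least three models.

Theorem~\ref{thm:main} applies to integer votes in the limit of many voters. Suppose that each voter approves $i$ with probability $\tau_i$ and rejects it otherwise, independently. The observed supports then converge to $\tau$. Having a unique nondegenerate model is an open condition on the supports, so the conclusion persists when the number of voters is large enough in terms of $n$. We have not proved exact uniqueness for a prescribed profile of votes when $d<(\log n)^{C_0}$. Proposition~\ref{prop:fixed} gives only approximate uniqueness, for constant $d$, and we leave the exact statement open.

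\end{document}
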